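# Duality and Discretization in Stable Optimal Control of Generic Locally Invertible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the steering of a discrete-time nonlinear system to the origin at minimum undiscounted cost, with bounded states and controls and no detectability condition. The optimal cost $J^+$ over terminating policies is the largest solution of Bellman's equation that vanishes at the origin. Yet it can be infinite at states where every continuous storage function is zero. We prove that such a duality gap is exceptional. Let the cost per stage be nonnegative and Lipschitz, and let the boundary of its zero set lie in countably many $C^1$ hypersurfaces. Then for almost every $C^3$ system with invertible state Jacobian, and all but countably many sizes of the constraint set, $J^+$ is at almost every state the supremum of the Hölder continuous storage functions. "Almost every system" refers either to a Gaussian measure of Sobolev type or to Baire category. One scalar control suffices in every state dimension. For the same systems, constraints, and states, we answer a question of Bertsekas: when $\delta$ is added to the cost per stage, discretizations with a mesh polynomial in $\delta$ converge to $J^+$ as $\delta\downarrow0$. In the worst case the mesh $h$ must satisfy $\delta\log(1/h)\to\infty$.

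## 1. INTRODUCTION

This paper concerns the problem of steering the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\ m\ge1,$$
to the origin at minimum total cost $\sum_k g(x_k,u_k)$. We call $z_k=(x_k,u_k)$ a *pair*. Let $\Omega\subset\mathbb R^{n+m}$ be compact and convex, with $0$ in its interior. The pairs are constrained to lie in
$$\Omega_\rho=\rho\,\mathrm{int}(\Omega),\qquad 0<\rho<1.$$

The functions $f$ and $g$ are defined on a closed ball $D$ whose interior contains $\Omega$. The cost $g$ is nonnegative and Lipschitz, with $g(0)=0$. For $3\le r<\infty$, let $\mathcal F^r$ be the space of $C^r$ maps $f:D\to\mathbb R^n$ with $f(0)=0$. We work in the open subset $\mathcal I^r$ of systems for which $\partial f/\partial x$ is invertible on $\Omega$. Systems obtained by sampling a smooth differential equation have this invertibility property.

Let $J^+_\rho(x)$ be the infimum of the costs of finite trajectories from $x$ to $0$ with pairs in $\Omega_\rho$. Bertsekas [Ber17] showed that this function is the largest solution of Bellman's equation that vanishes at the origin. Since $g$ may vanish away from the origin, there can be many smaller solutions. He proposed to approximate $J^+$ by adding $\delta>0$ to the cost per stage and discretizing, and he left open what happens as $\delta\downarrow0$.

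Behind this question lies one of duality. A *storage function* is a function $V:\mathbb R^n\to[0,\infty)$ such that
$$V(0)=0,\qquad V(x)\le g(x,u)+V\big(f(x,u)\big),\quad\forall\ (x,u)\in\Omega_\rho.\tag{1.1}$$
Adding along a trajectory gives $V\le J^+_\rho$. In linear-quadratic theory, the optimal cost over stable policies is the largest quadratic solution of the corresponding inequality, a principle that goes back to Willems [Wil71]. For nonlinear systems we ask whether $J^+_\rho$ is the supremum of the *continuous* storage functions. Continuity is what allows the lower bound to survive rounding and interpolation. The answer can be negative in very simple problems.

**Example 1.1 (An Infinite Duality Gap)**

Let $n=m=1$, $\Omega=[-4,4]\times[-\frac12,\frac12]$, $\rho>3/4$, and
$$f(x,u)=x+(1-x)u,\qquad g(x,u)=(1-x)^2u^2.$$
Since $1-f(x,u)=(1-x)(1-u)$, no trajectory can cross or leave the point $1$. The cost of a step is its squared length, so motion on either side of $1$ can be made arbitrarily cheap by using short steps. Thus $J^+_\rho=0$ on $[0,1)$ and $J^+_\rho=\infty$ on $[1,2]$.

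Every storage function is zero on $[0,1)$ and nonincreasing on $(1,2]$. If it is continuous, it is therefore zero on all of $[0,2]$.

We will show that this behavior is exceptional. The following assumption holds throughout.

**Assumption 1.1:** Let $Z=\{z\in D\mid g(z)=0\}$. The set $S=\Omega\cap\partial Z$ is contained in countably many $C^1$ hypersurfaces.

This covers semialgebraic costs, including costs with dead zones. We call $Z$ *thin* if, in addition, it has empty interior. This is so when $g$ is real-analytic and not identically zero, as in minimum energy control.

A *Gaussian measure of order $s$*, where $s\ge3$ is an integer, is a Gaussian measure $\mathbb P$ on $\mathcal F^3$, with any mean, whose Cameron–Martin norm satisfies
$$\|w\|_{\mathcal H}\le \mathrm{const}\cdot\|w\|_{C^s}\qquad\text{for all smooth }w\in\mathcal F^3.$$
For an example, take a Fourier series on a cube containing $D$ in its interior, with independent normal coefficients of standard deviation proportional to $(1+|k|)^{-s}$, where $s>3+(n+m)/2$. Subtract its value at $0$ and add the result to any given system. The constant of proportionality may be arbitrarily small.

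We use one standard fact about these measures [Bog98]. If $\mathcal V$ is a finite-dimensional space of smooth maps in $\mathcal F^3$, the random system is the sum of a standard Gaussian vector of $(\mathcal V,\|\cdot\|_{\mathcal H})$ and an independent remainder.

Our main result is Prop. 4.1. For $\mathbb P$-almost every $f\in\mathcal I^3$ and all but countably many $\rho$, the supremum of the Hölder continuous storage functions equals the lower semicontinuous envelope of $J^+_\rho$ everywhere, and equals $J^+_\rho$ almost everywhere. The same holds for a residual subset of $\mathcal I^r$. If $Z$ is thin, Lipschitz storage functions suffice. In Section 5 we deduce that, under the same conditions, discretization of the perturbed problem converges with a polynomial mesh.

Linear programming duality is well developed for bounded horizons [Vin93] and for discounted problems [GPS17]. Continuity of storage functions has been studied under reachability hypotheses [PoM02], and gaps between regularity classes are exhibited in [RoS00]. Reissig and Rungger [ReR19] prove convergence of minimax discretizations, which bound the optimal cost from above and need no perturbation. Ordinary rounding and interpolation can underestimate the cost, and this is the difficulty addressed here. The recent paper [RTB26] studies the local stability of interpolated policies for discounted positive definite quadratic costs. We know of no earlier generic duality theorem for the undiscounted problem without detectability.

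Several of our tools have precedents. The obstruction to continuous Lyapunov functions in uncontrolled systems was identified by Auslander [Aus64], and the construction of such functions by penalizing jumps appears in [FaP15]. We remove jumps by shortcuts and local perturbations, as in the $C^1$ connecting lemmas of [Hay97] and [BoC04]. Here the presence of a control permits perturbations that are small in $C^r$. Proposition 2.1 is a version of the second-order open mapping argument (see [AgS04]). Proposition 2.2 is related to the generic corank-one property of singular trajectories in continuous time [CJT08], and its proof uses finite-dimensional probes as in [HSY92].

The main obstacle is that nearly optimal trajectories can be arbitrarily long. A perturbation that removes one jump may disturb the trajectory at an unbounded number of other stages, and we cannot afford to pay for each repair. In Sections 2 and 3 we show that the perturbation can be placed where all but a bounded number of the repairs are free.

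## 2. SYSTEMS IN GENERAL POSITION

A *chain* of length $T$ is any sequence $z_0,\dots,z_{T-1},x_T$. Its cost is $\sum_kg(z_k)$, and its *errors* with respect to $f$ are
$$e_k=x_{k+1}-f(z_k).$$
A chain is *in* a set if its pairs are. The distance between two chains of equal length is the largest distance between corresponding entries. A *trajectory* is a finite or infinite chain with zero errors, and a *segment* is a finite trajectory of positive length. We also speak of trajectories of a list of maps $f_0,f_1,\dots$, meaning that $x_{k+1}=f_k(z_k)$. Closeness of maps refers to the $C^2$ norm unless stated otherwise. A prime on a vector or matrix denotes transposition.

Fix $f\in\mathcal I^3$ and a trajectory in $\Omega$. Let $A_k$ and $B_k$ be the derivatives of $f$ at $z_k$ with respect to $x$ and $u$. A *costate* is a sequence of nonzero vectors with
$$\lambda_k=A_k'\lambda_{k+1},\qquad B_k'\lambda_{k+1}=0.\tag{2.1}$$
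An infinite trajectory has a costate if all its initial segments do, because the possible values of $\lambda_0$, together with $0$, form a decreasing sequence of subspaces.

For a segment of length $N$, let $F$ map the controls to the final state, with the initial state held fixed. The final values $\lambda_N$ of the costates are the nonzero vectors orthogonal to the range of $DF$.

**Definition 2.1:** A segment is *regular* if $DF$ has rank $n$. It is *nondegenerate* if it is regular, or if $DF$ has rank $n-1$ and the quadratic form $\lambda_N'D^2F$ is not identically zero on $\ker DF$.

Both properties persist under small changes of the segment. They also pass to any longer segment that contains it. Indeed, the rank cannot decrease, since the $A_k$ are invertible. If both ranks are $n-1$, then restricting to control variations within the shorter segment recovers its kernel and its quadratic form.

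**Proposition 2.1 (One-Sided Controllability):** To each nondegenerate segment $\mathbf b$ in $\Omega$ we can assign sets $H^-(\mathbf b)$ and $H^+(\mathbf b)$ as follows. Both equal $\mathbb R^n$ if $\mathbf b$ is regular. Otherwise they have the form $\{d\mid\nu'd>0\}$, where $\nu$ is the final value of a costate for $H^-$, and the initial value of a costate for $H^+$.

For every closed cone $C\subset H^\pm(\mathbf b)\cup\{0\}$ there are $\epsilon,M>0$ with the following property. Consider a trajectory within $\epsilon$ of $\mathbf b$, of maps within $\epsilon$ of $f$, and let $d\in C$, $|d|\le\epsilon$. Then there is a trajectory of the same maps, within $M\sqrt{|d|}$ of the given one, in which:

(a) for $H^-$, the initial state is unchanged and the final state is moved by $-d$;

(b) for $H^+$, the final state is unchanged and the initial state is moved by $d$.

If $\mathbf b$ is regular, $M\sqrt{|d|}$ can be replaced by $M|d|$.

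**Proof:** Let $G$ map the controls to the initial state from which they lead to the given final state. With $P=A_{N-1}\cdots A_0$, implicit differentiation gives $DG=-P^{-1}DF$, and $D^2G=-P^{-1}D^2F$ on the common kernel.

Let $\Phi$ be $-F$ in case (a) and $G$ in case (b), translated so that the given controls are $0$ and $\Phi(0)=0$. The corresponding map $\tilde\Phi$ for the perturbed trajectory satisfies $\tilde\Phi(0)=0$, and it tends to $\Phi$ in $C^2$ on a fixed ball as $\epsilon\to0$. We must solve $\tilde\Phi=d$. The regular case follows from the inverse function theorem.

In the other case, choose a unit normal $\nu$ to the range of $D\Phi$, and $\zeta\in\ker D\Phi$, such that $\nu'D^2\Phi(\zeta,\zeta)=4\kappa>0$. This $\nu$ defines the half-space. There is $\theta\in(0,1]$ with $\nu'd\ge\theta|d|$ on $C$.

Let $Y$ be a complement of the kernel. By the implicit function theorem, for $w\perp\nu$ and $t\in\mathbb R$ in a fixed neighborhood of zero, there is $y(w,t)\in Y$ of norm $O(|w|+|t|)$ with
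$$\tilde\Phi\big(y(w,t)+t\zeta\big)=w+\psi(w,t)\nu .$$
When $\tilde\Phi=\Phi$, we have $\nabla_w\psi(0,0)=0$ and $\psi_{tt}(0,0)=4\kappa$. Hence $|\nabla_w\psi|\le\theta$ and $\psi_{tt}\ge2\kappa$ on a smaller fixed neighborhood, for all small $\epsilon$.

Write $d=w+(\nu'd)\nu$. Then $|\psi(w,0)|\le\theta|d|\le\nu'd$, while for $t=\sqrt{2|d|/\kappa}$,
$$\max\{\psi(w,t),\psi(w,-t)\}\ge\psi(w,0)+\kappa t^2\ge|d|\ge\nu'd.$$
The intermediate value theorem gives the required solution. **Q.E.D.**

Let $\Omega^*=\Omega\setminus\{0\}$. For a state $y$ and a vector $\lambda\ne0$, we call $(y,\lambda)$ *$N$-clear* if no segment of length $N$ in $\Omega^*$ that begins or ends at $y$, with a costate equal to $\lambda$ there, contains a pair of $S$.

**Definition 2.2:** A system $f\in\mathcal I^3$ is in *general position* if:

(G0) Its linearization at the origin is controllable.

(G1) Every infinite trajectory in $\Omega^*$ contains a nondegenerate segment.

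(G2) For every infinite trajectory in $\Omega^*$ with a costate, and every $N$, $(x_k,\lambda_k)$ is $N$-clear for all sufficiently large $k$.

Under (G0), resting at the origin for $n$ steps is a regular segment, so Prop. 2.1 gives
$$J^+_\rho(x)=O(|x|)\qquad\text{as }x\to0.\tag{2.2}$$
Since $\Omega_\rho$ is open, it follows that $J^+_\rho$ is upper semicontinuous. It also follows that $J^+_\rho$ is the optimal cost over all trajectories that converge to the origin. It thus equals the optimal cost $\hat J_p$ over the $p$-stable policies of [Ber17], for every forcing function $p$ that is bounded away from zero outside each neighborhood of the origin.

**Proposition 2.2:** The systems in $\mathcal I^r$ that are not in general position form a meager set. Those in $\mathcal I^3$ form a null set for every Gaussian measure of finite order.

**Proof:** Call a set of systems *negligible* if it has both properties. We use the following counting principle.

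Suppose an event states that some configuration $\xi$, ranging over a $C^1$ manifold of dimension $p$, solves equations involving derivatives of $f$ of order at most two at finitely many distinct nonzero pairs. Choose a finite-dimensional space $\mathcal V$ of polynomial maps vanishing at $0$, in which these derivatives can be prescribed freely. Replace $f$ by $f+v$, $v\in\mathcal V$. The equations are $C^1$ in $(\xi,v)$.

Assume that their derivative with respect to $v$ has rank greater than $p$ at every solution. Then the solutions lie in countably many $C^1$ manifolds of dimension less than $\dim\mathcal V$, so the event holds for a Lebesgue null set of $v$. All events below are $F_\sigma$ sets, since they are projections, along a $\sigma$-compact factor, of sets defined by closed and open conditions. They are therefore meager, and they are $\mathbb P$-null by Fubini's theorem. Failure of (G0) is negligible for the same reason, since uncontrollable linear systems form a proper algebraic set.

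Finitely many segments in $\Omega^*$ define a directed graph. Its $K$ nodes are the distinct states and its $E$ arcs are the distinct pairs, with $(x,u)$ leading from $x$ to $f(x,u)$. There are countably many combinatorial patterns, so we may fix one. The states and controls are $nK+mE$ unknowns, and the arcs impose $nE$ equations.

We use up to four groups of equations, which we vary through $v$, $\partial_xv$, $\partial_uv$, and $\partial_u^2v$ at the pairs, respectively. No group is affected by the variations used for later groups, so their ranks add.

*Step 1: Graphs with a common costate.* Suppose that all the segments have costates, and that each segment after the first shares a state, and the costate value there, with an earlier one. The graph is then connected. All costates are determined by one unit vector, which adds $n-1$ unknowns. The second equation in (2.1), imposed at one occurrence of each pair, has rank $mE$ in $\partial_uv$.

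If $q$ pairs with distinct states belong to $S$, each lies on one of the hypersurfaces of Assumption 1.1. This lowers the dimension by $q$. Outside a negligible set we thus have $nE+mE\le nK+mE+n-1-q$, or
$$n(E-K+1)+q\le2n-1.\tag{2.3}$$
In particular $q\le2n-1$, and the graph has at most one cycle when directions are ignored.

*Step 2: The degeneracy equations.* Consider a segment with $DF$ of rank $n-1$. Near it, the common kernel of $n-1$ independent rows of $DF$ has a $C^1$ basis that involves only first derivatives. Degeneracy requires $\lambda_N'D^2F$ to vanish on this kernel.

For each pair $z$, let $w_z=\lambda_{k+1}$, where $k$ is the first occurrence of $z$. For arbitrary scalars $c_z$, a variation of $\partial_u^2v$ adds to the quadratic form the term
$$\sum_k c_{z_k}\,(\lambda_{k+1}'w_{z_k})\,|\zeta_k|^2,\tag{2.4}$$
where $\zeta_k$ is the variation of $u_k$. If (2.4) vanishes on a subspace of codimension $n-1$, at most $n-1$ of its coefficients are positive and at most $n-1$ are negative. So at most $2n-2$ of the $c_z$ are nonzero. A subspace consisting of such vectors $c$ has dimension at most $2n-2$. The degeneracy equations therefore have rank at least $E-2n+2$.

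*Step 3: Trajectories with infinitely many distinct pairs.* Take an initial segment with $E=4n$, and note that $K\le E+1$.

If it has two independent costates, there are at most $nE+mE+3n$ unknowns, while the rank is $nE+2mE$. If it is degenerate with $DF$ of rank $n-1$, there are at most $nE+mE+2n-1$ unknowns, while the rank is at least $nE+mE+2n+2$. Both events are negligible, which gives (G1).

Suppose (G2) fails, and attach one offending segment at each of the infinitely many offending times. Applying (2.3) to finite parts, we see that the resulting graph has at most one cycle, and that only finitely many nodes are states of pairs in $S$.

Between two visits to the same node, the trajectory can use only arcs of the cycle. Since it has infinitely many distinct arcs, it visits no node infinitely often. So from some time on it avoids the cycle and repeats no node. This tail is a shortest path between any two of its nodes, so the graph distance from $x_k$ to each fixed node tends to infinity. But at an offending time, $x_k$ is within distance $N$ of one of the finitely many nodes above, a contradiction.

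*Step 4: Trajectories with finitely many distinct pairs.* If there is no costate, some segment is regular and there is nothing to prove. Otherwise, by (2.3), the trajectory eventually runs around a simple cycle, for which $K=E$.

At a node of the cycle, the costates of this periodic trajectory span a subspace $\Lambda$ of dimension $j\ge1$. It is invariant under the transposed product of the $A_k$ over one period. The subspace adds $j(n-j)$ unknowns. Its invariance gives equations of rank $j(n-j)$ in $\partial_xv$, since each pair occurs once in the product. The second equation in (2.1) now has rank $jmE$. Hence $j\ge2$ is negligible, and for $j=1$ the rank already equals the number of unknowns.

Let $j=1$. A sufficiently long segment has $DF$ of rank $n-1$ and contains at least $2n$ periods. Costate values one period apart are parallel, so a single nonzero $c_z$ gives at least $2n$ nonzero coefficients in (2.4). Degeneracy thus adds at least one to the rank and is negligible. This gives (G1).

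Finally, attach to the cycle a segment that violates $N$-clearness. Then $K\le E$ and one pair lies in $S$. There are at most $nE+mE+n-2$ unknowns, while the rank is $nE+(n-1)+mE$. This gives (G2). **Q.E.D.**

## 3. REMOVAL OF ERRORS

In this section we convert chains with small errors into trajectories of almost the same cost. No constant depends on the length of the chain.

A chain has a *gap* $d$ at step $k$, for maps $f_0,f_1,\dots$, if $f_k(z_k)-x_{k+1}=d$ and all other steps are exact. Near $\Omega$, and for maps near a fixed system in $\mathcal I^3$, there are two ways to treat a small gap.

First, it can be *shifted* forward by replacing $x_{k+1}$ with $f_k(z_k)$, or backward by solving $f_k(x,u_k)=x_{k+1}$ for $x$ near $x_k$. This moves one state by $O(|d|)$ and leaves a gap of size $O(|d|)$ at the adjacent step. A gap shifted past either end of the chain disappears.

Second, it can be closed at a suitable junction. A *junction* $(\mathbf p,\mathbf q)$ consists of two nondegenerate segments, with $\mathbf q$ starting where $\mathbf p$ ends. It is *aligned* if $H^-(\mathbf p)$ and $H^+(\mathbf q)$ are the same half-space. Near a junction that is not aligned, every small gap between the two parts can be closed by changes of size $O(\sqrt{|d|})$ within them. If either segment is regular, this is immediate from Prop. 2.1. Otherwise let $\alpha\ne\beta$ be the unit normals that define the two half-spaces. For a large constant $R$, write
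$$d=\big(d+R|d|(\alpha-\beta)\big)+R|d|(\beta-\alpha).$$
The two terms lie in fixed closed cones within $H^-(\mathbf p)\cup\{0\}$ and $H^+(\mathbf q)\cup\{0\}$, so Prop. 2.1 applies to each.

When neither method suffices, we perturb the system. Fix a smooth $\chi:\mathbb R^{n+m}\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$, and let
$$\phi_{c,\eta}(z)=\chi\big((z-c)/\eta\big).$$
Take an $\eta$-dense subset of $D$ with $O(\eta^{-n-m})$ points, and let $\mathcal C_\eta$ consist of its points with $|c|>2\eta$.

**Proposition 3.1 (Removal of One Error):** Let $\bar f$ be in general position, let $\Gamma\subset\Omega^*$ be compact, and let $b>0$. There are $\epsilon>0$, $M\ge1$, and a finite set $\mathcal N$ of unit vectors with the following property.

Let $f$ be within $\epsilon$ of $\bar f$, and let $0<h\le\eta\le\epsilon$. Consider a chain in $\Gamma$ of cost at most $b$, whose errors with respect to $f$ have norm at most $\epsilon$. Select one error of norm at most $h$. Call another chain an *improvement for* $\tilde f$ if:

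(i) Its nonzero errors with respect to $\tilde f$ form a sublist of the original errors that omits the selected one.

(ii) Each of its pairs is within $M\sqrt\eta$ of an original pair, its initial and final states are within $M\sqrt\eta$ of the original ones, and its cost exceeds the original cost by at most $M\sqrt\eta$.

Then either there is an improvement for $f$, or there are $c\in\mathcal C_\eta$ and $\nu\in\mathcal N$ such that there is an improvement for $f+t\phi_{c,\eta}\nu$ for every $t\in[Mh,\eta^2/M]$.

**Proof:** There is $N$ such that all segments of $\bar f$ of length $N$ in $\Gamma$ are nondegenerate. Otherwise a limit of ever longer degenerate segments would contradict (G1).

Call a junction of two such segments *good* if it is not aligned, or if it is aligned and $(y,\nu)$ is $N$-clear. Here $y$ is the common state and $H=\{d\mid\nu'd>0\}$, $|\nu|=1$, is the common half-space.

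Every infinite trajectory in $\Gamma$ contains a good junction. Indeed, if its junctions at times $N,2N,\dots$ are all aligned, the costates of the pieces can be rescaled to form a costate of the whole, and (G2) applies.

*Step 1: A gap at a good junction.* Fix a good junction $(\mathbf p,\mathbf q)$ and a sufficiently small $\epsilon_0$, depending on it. Consider a chain of cost at most $b+1$ with pairs within $\epsilon_0$ of $\Gamma$. Suppose it has a gap $d$ at step $k$, for maps $f_l$ within $\epsilon_0$ of $\bar f$. Suppose also that its steps $k-N+1,\dots,k+N$ are within $\epsilon_0$ of the junction, and that $|d|,\eta\le\epsilon_0$. We claim that one of the following holds.

(A) After deleting some pairs and as many maps, the chain can be changed into a trajectory of the remaining maps.

(B) The junction is aligned, and there is $c\in\mathcal C_\eta$ such that for every $t\in[2|d|,\epsilon_0\eta^2]$ the chain can be changed into a trajectory of the maps $f_l+t\phi_{c,\eta}\nu$.

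In both cases the retained entries move, and the cost rises, by $O(\sqrt{\eta+|d|})$.

If the junction is not aligned, we close the gap and obtain (A). So assume that it is aligned, and let
$$C=\{\tau(\nu+w)\mid\tau\ge0,\ |w|\le1/2\}.$$
Each segment $\mathbf b$ of length $N$ in $\Gamma$ that starts at $y$ is of one of three types:

1. $H^+(\mathbf b)\ne H$, so that $(\mathbf p,\mathbf b)$ is not aligned.
2. $H^+(\mathbf b)=H$, and all pairs of $\mathbf b$ are interior to $Z$.
3. $H^+(\mathbf b)=H$, and $\mathbf b$ has positive cost.

The list is exhaustive, because a segment with $H^+(\mathbf b)=H$ has a costate starting with $\nu$, and hence has no pair in $S$.

Give each $\mathbf b$ a radius within which its relevant properties persist. For type 1, gaps at $(\mathbf p,\mathbf b)$ can be closed. For types 2 and 3, Prop. 2.1 applies with the cone $C$. The cost remains zero for type 2, and remains above a positive constant for type 3. By compactness, finitely many of the open balls of half these radii cover all such segments. Do the same for the segments that end at $y$, using $H^-(\mathbf b)$ and the junction $(\mathbf b,\mathbf q)$.

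Choose $c\in\mathcal C_\eta$ with $|z_k-c|\le\eta$. Call $l\ne k$ a *visit* if $|z_l-c|\le2\eta$. The *block* of a visit consists of steps $l+1,\dots,l+N$ if $l>k$, and of steps $l-N+1,\dots,l$ if $l<k$. At most $2N$ visits are too close to an end of the chain to have a block. At every visit, $x_{l+1}$ is within $O(\epsilon_0)$ of $y$. So for small $\epsilon_0$, compactness shows that each block lies in one of the chosen half-radius balls. We give the visit the type of one such ball.

Suppose some visit $l$ has type 1. Let $i<j$ be the indices $k,l$ in increasing order. Delete the pairs $z_{i+1},\dots,z_j$ and the maps $f_i,\dots,f_{j-1}$. Since $g\ge0$, this does not increase the cost. The only gap is now
$$f_j(z_i)-x_{j+1}=O(\eta+|d|),$$
and it occurs near a junction that is not aligned. Closing it gives (A).

Suppose instead that all blocks have type 2 or 3. We add $t\phi_{c,\eta}\nu$ to the maps one at a time. This keeps them within $O(\epsilon_0)$ of $\bar f$, since $t\le\epsilon_0\eta^2$.

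We first treat the steps other than $k$ and the visits, where no gap is created. Next we treat step $k$. Its gap becomes $d+t\nu\in C$, and we close it by Prop. 2.1 applied to $\mathbf q$. Finally we treat the visits in turn. At visit $l$ we create the gap $t\phi_{c,\eta}(z_l)\nu\in C$, where $z_l$ is the current pair. We close it within the block of $l$ by Prop. 2.1. If there is no block, we shift it past the nearby end of the chain.

Each entry is moved a bounded number of times, by $O(\sqrt t)$ each time. Hence all blocks remain within their full radii, which justifies each operation. The pairs in blocks of type 2 have zero cost before and after. The number of visits of type 3 is bounded, since their blocks have cost bounded away from zero, each step belongs to at most $2N$ blocks, and the total cost is at most $b+1$. So only a bounded number of pairs change their cost, each by $O(\sqrt t)$. This proves (B).

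*Step 2: Reaching a good junction.* In the compact space $\Gamma^{\mathbb N}$, let $\mathcal T_L$ be the set of sequences whose first $L$ pairs have total cost at most $b$ and whose first $L-1$ errors with respect to $\bar f$ have norm at most $1/L$. These compact sets decrease to the set of infinite trajectories of cost at most $b$.

Each such trajectory contains a good junction at some time. The sequences that are at distance less than $\epsilon_0/2$ from that junction at that time form an open set. Finitely many of these open sets cover the intersection of the $\mathcal T_L$, so they cover $\mathcal T_L$ for all large $L$. Fix such an $L$, larger than all the times involved. Let $\mathcal N$ consist of the normals of the aligned junctions used.

Now let $f_l=f+e_l$, except that $f_l=f$ at the selected step. The selected error becomes a gap of norm at most $h$. If fewer than $L$ steps follow, shift it past the end. Otherwise, for small $\epsilon$, the next $L$ steps pass near one of the finitely many good junctions, and we shift the gap there. This changes the chain and its cost by $O(h)$ and leaves a gap of size $O(h)$. For small $\epsilon$ and large $M$, Step 1 gives the result. **Q.E.D.**

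When $Z$ is thin, no perturbation of the system is needed.

**Proposition 3.2:** Let $Z$ be thin, let $f$ be in general position, let $\Gamma\subset\Omega^*$ be compact, and let $b>0$. There are $\epsilon,M,L>0$ such that every chain in $\Gamma$ with cost at most $b$ and errors of norm at most $\epsilon$ can be changed into a trajectory of $f$, with its $k$th entry moved by at most
$$M\sum_{k-L\le l<k}|e_l|.$$

**Proof:** Consider an infinite trajectory in $\Gamma$ of cost at most $b$. A subsequence of its time shifts converges to a trajectory in $Z\cap\Gamma\subset S$. By (G2) with $N=1$, this limit has no costate. It therefore has a regular segment, and so does the original trajectory.

By the covering argument of Step 2 above, each sufficiently long stretch of the chain passes near one of finitely many regular segments. Start with the maps $f+e_l$ and replace them by $f$, one at a time. Shift each resulting gap forward to the start of such a segment and close it by Prop. 2.1, or shift it past the end if the end is near. This moves a bounded number of subsequent entries by $O(|e_l|)$. The total displacement of each entry is $O(\epsilon)$, so for small $\epsilon$ all operations remain valid. **Q.E.D.**

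We now remove all errors. A *task* consists of open sets $X_0,X_1\subset\mathbb R^n$, an open set $W$ with closure in $\Omega^*$, and a number $b>0$. A chain *performs the task with margin* $\kappa\ge0$ if its cost is less than $b-\kappa$, and the closed balls of radius $\kappa$ around its initial state, its pairs, and its final state lie in $X_0$, $W$, and $X_1$, respectively. For $0<a\le1$, write
$$|e|_a=\sum_k|e_k|^a .$$
The task is *feasible* for $f$ if a trajectory performs it with margin $0$. It is *$a$-nearly feasible* if, for some $\kappa>0$, it is performed with margin $\kappa$ by chains with arbitrarily small $|e|_a$.

**Proposition 3.3 (Removal of All Errors):** Fix a task. In each of the following cases, $a$-near feasibility implies feasibility.

(a) For $\mathbb P$-almost every $f\in\mathcal I^3$, where $\mathbb P$ is a Gaussian measure of order $s$, with $a=\dfrac1{2(n+m+s+1)}$.

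(b) For all $f$ in a residual subset of $\mathcal I^r$, with $a=\dfrac1{2r+1}$.

(c) If $Z$ is thin, for every $f$ in general position, with $a=1$.

**Proof:** Part (c) follows from Prop. 3.2, since the displacements sum to $O(|e|_1)$.

For the other parts, fix $\bar f$ in general position and apply Prop. 3.1 with $\Gamma=\overline W$. For small $\theta>0$, call a chain *admissible* if $|e|_a<\theta$ and it performs the task with margin $2M|e|_a$. Let $\mathcal A_j$ be the set of systems that have an admissible chain with at most $j$ nonzero errors. This set is open, as we see by keeping the initial state, controls, and errors fixed. The task is feasible exactly on $\mathcal A_0$. If it is $a$-nearly feasible for $f$, then $f\in\bigcup_j\mathcal A_j$ for every $\theta$.

Suppose that a selected error $e$ satisfies $h/2<|e|\le h$, and take $\eta=h^{2a}$. Then $M\sqrt\eta\le2M|e|^a$. The margin lost in an improvement is thus at most the decrease in the margin required. So an improvement of an admissible chain is admissible.

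(a) Let $\mathcal U$ be the open $\epsilon$-neighborhood of $\bar f$, and let $f\in(\mathcal U\cap\mathcal A_j)\setminus\mathcal A_{j-1}$. Then $f$ has an admissible chain with exactly $j$ nonzero errors. Select the smallest, $e$, and let $h$ be the power of $2$ with $h/2<|e|\le h$. Then $h<2(\theta/j)^{1/a}$.

There is no improvement for $f$, since $f\notin\mathcal A_{j-1}$. Hence, for some $w=\phi_{c,\eta}\nu$,
$$f\notin\mathcal A_{j-1},\qquad f+tw\in\mathcal A_{j-1}\quad\forall\ t\in[Mh,\eta^2/M].\tag{3.1}$$

For fixed $h$ and $w$, let $\mathcal E$ be the set defined by (3.1). It is the intersection of a closed set and an open set. No two of its points differ by $tw$ with $t\in[Mh,\eta^2/M]$. So on any line in the direction $w$, it meets each parameter interval of length $\eta^2/M$ in a set of measure at most $Mh$.

The conditional distribution of the parameter is normal with standard deviation $1/\|w\|_{\mathcal H}$. The maxima of its density over consecutive intervals of this length, with an endpoint at the mean, sum to at most $M/\eta^2+\|w\|_{\mathcal H}$. Therefore
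$$\mathbb P(\mathcal E)\le Mh\big(M/\eta^2+\|w\|_{\mathcal H}\big)=O(h\eta^{-s}).$$

There are $O(\eta^{-n-m})$ choices of $w$, and $h\eta^{-n-m-s}=h^{2a}$ by the choice of $a$. Summing over the powers of $2$ below $2(\theta/j)^{1/a}$ gives
$$\mathbb P\big((\mathcal U\cap\mathcal A_j)\setminus\mathcal A_{j-1}\big)=O(\theta^2/j^2),$$
with a constant independent of $\theta$ and $j$. Now sum over $j$ and let $\theta\to0$. The systems in $\mathcal U$ for which the implication fails form a null set. By separability, countably many such neighborhoods cover all systems in general position, so Prop. 2.2 completes the proof.

(b) Suppose the task is $a$-nearly feasible for $\bar f\in\mathcal I^r$. Take an admissible chain and remove its nonzero errors one at a time by Prop. 3.1, with $h=|e|$ and $\eta=h^{2a}$. When a perturbation is needed, take $t=Mh$. This is allowed for small $\theta$, since $4a<1$.

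Each perturbation has $C^r$ norm $O(h\eta^{-r})=O(h^a)$. Their norms therefore sum to $O(\theta)$, so Prop. 3.1 remains applicable throughout. The final system lies in $\mathcal A_0$. Letting $\theta\to0$ shows that $\bar f$ is in the closure of $\mathcal A_0$. Thus, among systems in general position, the implication can fail only on the boundary of the open set $\mathcal A_0$, which is nowhere dense. **Q.E.D.**

## 4. ABSENCE OF A DUALITY GAP

For $0<a\le1$ and $R>0$, define
$$V_R(x)=\inf\Big\{\sum_{k<T}g(z_k)+R\big(|x_0-x|^a+|e|_a+|x_T|^a\big)\Big\},\tag{4.1}$$
where the infimum is over all chains in $\Omega_\rho$, including those of length zero. We have $V_R(0)=0$ and
$$|V_R(x)-V_R(y)|\le R|x-y|^a.$$
Placing a pair $(x,u)$ in front of a chain shows that $V_R$ satisfies (1.1). So $V_R$ is a Hölder continuous storage function.

We denote by $\mathrm{cl}\,J$ the lower semicontinuous envelope of a function $J$. Thus $\mathrm{cl}\,J(x)$ is the supremum of $\inf_{X_0}J$ over the open balls $X_0$ that contain $x$.

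**Proposition 4.1 (Strong Duality):** Let Assumption 1.1 hold, and consider any one of the following cases.

(a) $\mathbb P$-almost every $f\in\mathcal I^3$, for a Gaussian measure of order $s$, with $a=1/\big(2(n+m+s+1)\big)$.

(b) Every $f$ in a suitable residual subset of $\mathcal I^r$, with $a=1/(2r+1)$.

(c) Every $f$ in general position, provided $Z$ is thin, with $a=1$.

Then for all $\rho\in(0,1)$ outside a countable set that depends on $f$ and $g$,
$$\lim_{R\to\infty}V_R(x)=\mathrm{cl}\,J^+_\rho(x),\qquad\forall\ x\in\mathbb R^n,$$
and $\mathrm{cl}\,J^+_\rho(x)=J^+_\rho(x)$ for Lebesgue almost every $x$. At these states, $J^+_\rho(x)$ is the supremum of $V(x)$ over the storage functions that are Hölder continuous with exponent $a$, whether $J^+_\rho(x)$ is finite or not.

**Proof:** Consider the countably many tasks in which $X_0$ is an open ball with rational center and radius,
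$$W=\{(y,u)\in\Omega_{\bar\rho}\mid|y|>\sigma\},\qquad X_1=\{y\mid|y|<3\sigma\},$$
and $\bar\rho<1$, $\sigma$, $b$ are positive rationals. By Props. 2.2 and 3.3, we may assume that $f$ is in general position and that $a$-near feasibility implies feasibility for all of them.

We exclude the countably many discontinuities of the monotone functions
$$\rho\mapsto\inf_{X_0}J^+_\rho,\qquad\rho\mapsto\int\arctan\big(J^+_\rho(x)\big)e^{-|x|^2}dx.$$
For the remaining $\rho$,
$$\sup_{\bar\rho>\rho}\mathrm{cl}\,J^+_{\bar\rho}=\mathrm{cl}\,J^+_\rho\ \text{ everywhere},\qquad\sup_{\bar\rho>\rho}J^+_{\bar\rho}=J^+_\rho\ \text{ almost everywhere}.\tag{4.2}$$

Let $V_\infty=\lim_RV_R$. Each $V_R$ is continuous and at most $J^+_\rho$, so $V_\infty\le\mathrm{cl}\,J^+_\rho$.

For the reverse inequality, consider one of the above tasks with $x\in X_0$, $\bar\rho>\rho$, and $V_\infty(x)<b$. Fix $b_0\in(V_\infty(x),b)$. For each $R$, take a chain for which the expression in (4.1) is less than $b_0$. For large $R$ it has a state of norm at most $2\sigma$, and we cut it at the first such state. The resulting chains perform the task with a positive margin independent of $R$, and they satisfy $|e|_a\le b/R$.

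The task is therefore feasible. By (2.2),
$$\inf_{X_0}J^+_{\bar\rho}\le b+O(\sigma).$$
Letting $\sigma\to0$ and $b\downarrow V_\infty(x)$, and shrinking $X_0$, we obtain $\mathrm{cl}\,J^+_{\bar\rho}(x)\le V_\infty(x)$. This is trivially true also when $V_\infty(x)=\infty$. The first assertion now follows from (4.2).

For the second assertion, by (4.2) it suffices to show that $J^+_{\bar\rho}\le\mathrm{cl}\,J^+_\rho$ almost everywhere, for each $\bar\rho>\rho$. If this fails, there are numbers $b<\bar b$ and a point $x$ such that $\mathrm{cl}\,J^+_\rho(x)<b$, while $x$ belongs to the set $\{J^+_{\bar\rho}\ge\bar b\}$ and is a Lebesgue density point of it.

Take $y_i\to x$ and trajectories in $\Omega_\rho$ from $y_i$ to $0$ of cost less than $b$. Continue them at rest. Along a subsequence they converge to an infinite trajectory from $x$ in $\overline{\Omega}_\rho\subset\Omega_{\bar\rho}$, of cost at most $b$. This trajectory never reaches the state $0$, because $J^+_{\bar\rho}(x)\ge\bar b$. By (G1), it has a nondegenerate initial segment.

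Proposition 2.1(b) now gives a cone $C$ with nonempty interior and an $\epsilon>0$ such that, for all large $i$,
$$J^+_{\bar\rho}(y_i+d)<\bar b,\qquad\forall\ d\in C,\ |d|\le\epsilon.$$
Hence $J^+_{\bar\rho}(x+d)<\bar b$ for all $d\in\mathrm{int}(C)$ with $|d|<\epsilon$. This contradicts the choice of $x$ as a density point. **Q.E.D.**

## 5. APPROXIMATION METHODS

### 5.1. Discretization of the Perturbed Problem

A *discretization of mesh $h$* uses grids that are $h$-dense in $\mathbb R^n$ and $\mathbb R^m$. At a grid state $x$, we may apply any grid control $u$ with $(x,u)\in\Omega_\rho$, at cost $g(x,u)+\delta$. The next state is a grid point within $h$ of $f(x,u)$. It may be determined by rounding, drawn at random as in interpolation schemes, or chosen by the controller or by an adversary.

The process stops when $|x|\le\sqrt h$. A realization that never stops, or that runs out of admissible controls, has infinite cost. Let $J_{h,\delta}(x)$ be the optimal cost from a grid point within $h$ of $x$. We use only the fact that the cost of a policy lies between the infimum and the supremum of the costs of its realizations.

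We always have
$$\limsup_{h,\delta\to0}J_{h,\delta}(x)\le J^+_\rho(x).\tag{5.1}$$
Indeed, round the controls of a fixed finite trajectory from $x$ to $0$. All realizations stay within $O(h)$ of it. For small $h$ they satisfy the constraints and stop no later than it does, with additional cost $O(h+\delta)$.

**Proposition 5.1 (Convergence with a Polynomial Mesh):** Let $f$, $a$, and $\rho$ be as in Prop. 4.1. Let $x$ satisfy $\mathrm{cl}\,J^+_\rho(x)=J^+_\rho(x)$, as almost every state does. Then $J_{h,\delta}(x)\to J^+_\rho(x)$ as $\delta\downarrow0$, for all discretizations, under either of the following conditions.

(a) $h^a/\delta\to0$.

(b) $Z$ is thin, $\sqrt g$ is Lipschitz, and $h^2/\delta\to0$.

The conditions on $g$ in (b) hold for every nonzero positive semidefinite quadratic cost.

**Proof:** In view of (5.1), only lower bounds are needed.

(a) Fix $R$. Eventually $Rh^a\le\delta$, and then every transition satisfies
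$$V_R(x_k)\le g(z_k)+\delta+V_R(x_{k+1}).$$
Adding along a realization that stops, we obtain
$$J_{h,\delta}(x)\ge V_R(x)-Rh^a-Rh^{a/2}.$$
Let $\delta\to0$ and then $R\to\infty$, and apply Prop. 4.1.

(b) Suppose $J_{h,\delta}(x)<b$ along a sequence. There are then realizations of cost less than $b$. Their lengths are at most $b/\delta$, so
$$\sum_k|e_k|^2\le bh^2/\delta\to0.$$
Fix $\sigma>0$ and $\bar\rho>\rho$. Cut each realization at its first state of norm at most $\sigma$, and apply Prop. 3.2. The squared displacements have sum $o(1)$. Since $\sqrt g$ is Lipschitz, Minkowski's inequality shows that the resulting trajectories have cost at most $(\sqrt b+o(1))^2$.

These trajectories eventually lie in $\Omega_{\bar\rho}$, start within $h$ of $x$, and end within $2\sigma$ of the origin. By (2.2), $\mathrm{cl}\,J^+_{\bar\rho}(x)\le b+O(\sigma)$. Let $\sigma\to0$ and use (4.2). **Q.E.D.**

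The next proposition identifies the mesh that is needed without genericity.

**Proposition 5.2 (The Worst Case):**

(a) Let $f\in\mathcal I^3$ satisfy (G0), and let $\rho$ be a continuity point of $\rho\mapsto J^+_\rho(x)$. If $\delta\to0$ and $\delta\log(1/h)\to\infty$, then $J_{h,\delta}(x)\to J^+_\rho(x)$.

(b) In Example 1.1 there are discretizations for which
$$J_{h,\delta}(x)=O\big(1+\delta\log(1/h)\big),\qquad x\in(1,2],$$
although $J^+_\rho(x)=\infty$. So the condition on the mesh in (a) cannot be weakened.

**Proof:** (a) A realization of cost less than $b$ has length $T\le b/\delta$. Apply its controls to the true system, starting from $x$. The deviations are at most $h\gamma^T$ for a constant $\gamma>1$, and $(T+1)h\gamma^T\to0$. For each $\bar\rho>\rho$ we thus obtain trajectories in $\Omega_{\bar\rho}$ of cost at most $b+o(1)$, which end within $o(1)$ of the origin. By (2.2), $J^+_{\bar\rho}(x)\le b$. Let $\bar\rho\downarrow\rho$ and use (5.1).

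(b) Use the states $1+(i+\frac12)h$, $i\in\mathbb Z$, and a control grid containing $\pm\frac14$. Round each successor down to the grid.

While $x>1$, apply $u=\frac14$. Each step multiplies $x-1$ by at most $\frac34$, so after $O(\log(1/h))$ steps we have $1-x\ge h/2$. Then apply $u=-\frac14$, which multiplies $1-x$ by at least $\frac54$. After $O(\log(1/h))$ further steps, either the process has stopped or $\frac45\le1-x<1+h$. In the latter case, one more admissible step brings the state within $O(h)$ of $0$. The costs $g$ in both phases are bounded by geometric series. **Q.E.D.**

### 5.2. Polynomial Approximation of the Cost Function

Let $L_{q,\delta}(x)$ be the supremum of $P(x)$ over the polynomials $P$ of degree at most $q$ that satisfy
$$P(0)=0,\qquad P(y)\le g(y,u)+\delta+P\big(f(y,u)\big),\quad\forall\ (y,u)\in\Omega_\rho.$$
This is the linear programming method applied to the perturbed problem.

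**Proposition 5.3:** Let $f$, $a$, $\rho$, and $x$ be as in Prop. 5.1. If $\delta\to0$ and $\delta q^a\to\infty$, then $L_{q,\delta}(x)\to J^+_\rho(x)$.

**Proof:** Adding the constraints along a fixed finite trajectory from $x$ to $0$ shows that $\limsup L_{q,\delta}(x)\le J^+_\rho(x)$.

By Jackson's theorem, a function that is Hölder continuous with exponent $a$ on a cube is uniformly within $O(q^{-a})$ of a polynomial of degree at most $q$. Apply this to $V_R$ on a large cube, and subtract from the polynomial its value at $0$. The result eventually satisfies the constraints. Hence $\liminf L_{q,\delta}(x)\ge V_R(x)$ for every $R$, and Prop. 4.1 applies. **Q.E.D.**

## 6. CONCLUDING REMARKS

We have shown that, for generic locally invertible systems and under Assumption 1.1, the optimal cost over stable policies can be recovered from continuous storage functions at almost every state, apart from countably many sizes of the constraint set. No detectability, discounting, or bound on the time to termination is needed. The Hölder exponent of the storage functions gives a sufficient relation between the perturbation and the resolution of a numerical method.

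Several questions remain. We have not obtained a rate for the final error as $\delta\downarrow0$, and we do not claim that the exponents are optimal. Our perturbations act on the dependence of $f$ on both state and control, so the results do not assert genericity within a structured class such as control-affine systems. Finally, we do not know whether the perturbation $\delta$ can be omitted altogether for almost every system.
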